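# The Price of Following the Majority When Candidates Are Deleted from Mallows Votes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank aggregation seeks a ranking with small error, that is, small expected Kendall-tau distance to the truth. For noisy and incomplete votes, de Weerdt, Gerding and Stein recommend Copeland's rule and local Kemenisation, which both follow pairwise majorities. We determine how far such rules can be improved in the model of their synthetic experiments. There, a vote is a Mallows ranking of $m$ candidates with accuracy $p\in(1/2,1)$, from which each candidate is then deleted with probability $q\in(0,1)$.

For fixed $m\ge3$, $p$ and $q$, every rule that ranks a Condorcet winner first has a strictly suboptimal error exponent as the number of voters grows. The best exponent exceeds that of Kemeny, Copeland and local Kemenisation by a factor whose supremum over $m$ and $p$ is exactly $(3-q)/(3-3q)$. For $p\le0.9$ we also determine, up to absolute constants, how many voters are needed to reach an error $\varepsilon\le10^{-3}$. Insisting on local Kemenisation multiplies this number by $\Theta(\min\{m,\,1/(1-q),\,1/(2p-1)\})$. A polynomial-time rule that knows neither $p$ nor $q$ avoids this loss.

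**Categories and Subject Descriptors:** I.2.11 [Distributed AI]: Multiagent systems

**Keywords:** Social choice theory, rank aggregation, incomplete votes, lower bounds

## 1. INTRODUCTION

In rank aggregation, several agents report imperfect rankings, and a voting rule combines them into an estimate of the correct one. In applications such as peer grading and crowdsourcing, each report covers only some of the candidates. The usual response is to compare two candidates using the votes that contain both. Kemeny's rule, Copeland's rule and local Kemenisation [6] all accept the resulting majorities whenever these form a linear order.

De Weerdt, Gerding and Stein [5] propose judging such rules by their *error*, the expected Kendall-tau distance to the true ranking. In their experiments, Copeland often comes close to a brute-force rule called Optimal, and local Kemenisation improves most other rules. This suggests that little is left to gain.

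However, their paper contains two models of incompleteness. Its likelihood, on which Optimal is based, describes an agent who first receives a subset of the candidates and then ranks it with Mallows noise. Its experiments first generate a complete Mallows ranking and then delete candidates. In the second model, a vote that contains $a$ but not $b$ still carries evidence on their order, even when they are neighbours in the true ranking. We ask how much this evidence is worth.

For the deletion model we make the following contributions.

1. We compute the exponential rate at which the error falls for Kemeny, Copeland, Optimal and every locally Kemenised rule. It is the same for all of them, and no rule that ranks a Condorcet winner first does better.
2. We show that this rate can be improved whenever $m\ge3$. The supremum of the improvement factor over $m$ and $p$ is exactly $(3-q)/(3-3q)$.
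3. For $p\le0.9$, we prove lower bounds for every number of voters and candidates, both for arbitrary rules and for locally Kemenised ones. These determine the number of voters needed for a small error, up to absolute constants.
4. We give a polynomial-time rule and a sequence of parameters for which local Kemenisation raises the error from at most $1/m$ to $\Omega(m)$.

Section 2 presents the model. Section 3 treats a fixed set of candidates and many voters, and Section 4 gives bounds that are uniform in the parameters. Section 5 reviews related work, and Section 6 concludes.

## 2. MODEL

There are $m\ge2$ candidates and $n$ voters. The true ranking $\tau$ is uniformly random. We write $\tau(a)$ for the position of $a$, and $a\succ_\tau b$ if $\tau(a)<\tau(b)$. The Kendall-tau distance $K$ is the number of pairs on which two rankings disagree. Throughout, $1/2<p<1$ and $0<q<1$, and we abbreviate
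$$s=1-q,\quad \gamma=2p-1,\quad \varphi=\frac{1-p}{p}=e^{-\beta},\quad \rho=\sqrt{1-\gamma^2},\quad h=1-\rho .$$
Thus $\gamma=\tanh(\beta/2)=(1-\varphi)/(1+\varphi)$ and $h=\gamma^2/(1+\rho)\ge\gamma^2/2$.

Each voter independently draws a *complete vote* $\pi$ with probability proportional to $\varphi^{K(\pi,\tau)}$. Each candidate is then *kept* independently with probability $s$. The observed vote $\sigma$ is the restriction of $\pi$ to the kept set. For a rule $F$ and votes $D=(\sigma_1,\dots,\sigma_n)$, let
$$\mathrm{err}_n(F)=\mathbb E\,K(F(D),\tau).$$
Our lower bounds on the error allow $F$ to be randomised and to know $p$ and $q$. Our upper bounds hold for every fixed $\tau$.

Let $Z_{ab}(\sigma)$ be $1$ if $a\succ_\sigma b$, $-1$ if $b\succ_\sigma a$, and $0$ if either is missing. The *margin* of $a$ over $b$ is $\sum_k Z_{ab}(\sigma_k)$. We consider the following rules.

- **Kemeny** minimises the total number of pairwise disagreements with the votes.
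- **Copeland** sorts candidates by their number of positive margins minus their number of negative margins.
- **Optimal** [5] gives each ranking a probability proportional to $\varphi^{d}$, where $d$ is its number of disagreements with the votes. It minimises the expected distance under these probabilities. We keep the name, although these are not the posterior probabilities of the deletion model.
- A rule is **locally Kemenised** if no candidate in its output has a positive margin over the candidate immediately above it. This covers Kemeny and any rule followed by local Kemenisation.

The first example of [5] already separates the two models.

EXAMPLE 1. *Take candidates $a,b,c$, the single vote $a\succ b$, and $p=2/3$. Kemeny is indifferent between the three positions of $c$. A complete vote ranks $a$ above $b$ with probability $2/3$ if the truth is $a\succ b\succ c$ or $c\succ a\succ b$. It does so with probability $16/21$ if the truth is $a\succ c\succ b$. Under deletion, this last ranking is the unique maximiser of the likelihood.*

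To describe this effect in general, define the *bias*
$$B(a,c)=\Pr(a\succ_\pi c)-\Pr(c\succ_\pi a).$$
We use Mallows' formula [12] (see also [2]): if $\tau(c)-\tau(a)=d\ge1$, then
$$\Pr(a\succ_\pi c)=\frac{d+1}{1-\varphi^{d+1}}-\frac{d}{1-\varphi^{d}}. \tag{1}$$
The bias therefore depends only on $d=\tau(c)-\tau(a)$. We also write it as $B(d)$, with $B(-d)=-B(d)$ and $B(0)=0$.

LEMMA 1. *The bias has the following properties.*

*(a) $B$ is strictly increasing on the integers, and $B(1)=\gamma$.*

*(b) For $d\ge1$ we have $B(d)\le\beta d/2$. For fixed $d\ge1$ and $p\to1/2$, we have $B(d)/\gamma\to(2d+1)/3$.*

*(c) There is an absolute constant $c_0\in(0,1)$ such that, if $d\ne0$ and $|B(d)|\le3/4$, then $|B(d')-B(d)|\ge c_0\gamma$ for all $d'\neq d$.*

PROOF. Let $\psi$ be the derivative of $y\coth y$. Equation 1 gives $B(1)=\gamma$ and
$$B(d)=\int_d^{d+1}\psi(\beta x/2)\,dx\qquad(d\ge1).$$
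We have $\psi(0)=0$ and $\psi(y)\to1$ as $y\to\infty$. Moreover,
$$\psi'(y)=\frac{2(y\coth y-1)}{\sinh^2y}\in(0,2/3],\qquad\psi'(0)=2/3.$$
This gives (a). It also gives $B(d)\le\beta(2d+1)/6$, with asymptotic equality as $\beta\to0$, and hence (b).

For (c), assume $d\ge1$ by symmetry. Let $y_0=\psi^{-1}(3/4)$, and let $c_0$ be the minimum of $\psi'$ on $[0,y_0+2]$. The hypothesis implies $\beta d/2\le y_0$. It also implies $\gamma\le3/4$, so $\beta<2$. For $1\le j\le d$ we obtain
$$B(j+1)-B(j)=\int_j^{j+1}\big(\psi(\beta(x+1)/2)-\psi(\beta x/2)\big)\,dx\ge c_0\beta/2\ge c_0\gamma .$$
Together with $B(1)-B(0)=\gamma$ and (a), this proves (c). □

Now let $a$ be immediately above $b$ in $\tau$, and let $\tau'$ be obtained by swapping them. The *skeleton* of a complete vote is that vote with $a$ and $b$ replaced by two unlabelled slots.

LEMMA 2. *The skeleton has the same distribution under $\tau$ and $\tau'$. Independently of the skeleton, $a$ takes the upper slot with probability $p$ under $\tau$ and with probability $1-p$ under $\tau'$.*

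PROOF. Every other candidate is truly above both $a$ and $b$ or truly below both. The number of inverted pairs other than $\{a,b\}$ thus depends only on the skeleton, and it is the same for $\tau$ and $\tau'$. The pair $\{a,b\}$ contributes a factor $1$ or $\varphi$. □

We use three standard facts about the *affinity* $\mathcal A=\sum_x\sqrt{P(x)P'(x)}$ of two finite distributions.

- Revealing additional information cannot increase it.
- With equal priors and $n$ independent observations, every test between $P$ and $P'$ errs with probability at least $\mathcal A^{2n}/4$.
- By Chernoff's theorem [4, Section 11.9], the best test has error exponent $-\min_{0\le u\le1}\ln\sum_xP(x)^uP'(x)^{1-u}$.

For the distributions of an observed vote under $\tau$ and $\tau'$, exchanging the names $a$ and $b$ exchanges $P$ and $P'$. The convex function of $u$ above is then symmetric about $1/2$, so the best exponent is $-\ln\mathcal A$.

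## 3. THE PRICE OF THE MAJORITY

In this section $m$, $p$ and $q$ are fixed while $n$ grows. Define
$$r(F)=\liminf_{n\to\infty}-\tfrac1n\ln\mathrm{err}_n(F),\qquad r^*=\sup_Fr(F).$$
A rule of rate $r>0$ reaches error $\varepsilon\to0$ with $(1+o(1))\ln(1/\varepsilon)/r$ voters. A ratio of rates therefore measures a saving in voters.

We first find the rate of rules that follow the majority. We then construct better rules, and finally show where improvement ends.

### 3.1 Majoritarian Rules

DEFINITION 1. *A profile $M$-supports a ranking $\pi$ if the margin of $a$ over $b$ is at least $M$ whenever $a\succ_\pi b$. A rule is* majoritarian *if, for some $M\ge1$ independent of $n$, it returns $\pi$ on every profile that $M$-supports $\pi$. It is* weakly Condorcet *if, for some such $M$, it ranks the top candidate of $\pi$ first on those profiles.*

Every majoritarian rule is weakly Condorcet, as is every rule that ranks a Condorcet winner first. Copeland and all locally Kemenised rules are majoritarian with $M=1$.

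Optimal is majoritarian too. If $m!\,\varphi^M<1$, it gives an $M$-supported ranking probability above $1/2$. That ranking then orders every pair in the more probable way, and so it uniquely minimises the expected distance.

THEOREM 1. *Let $r_C=-\ln(1-s^2h)$. Every weakly Condorcet rule has rate at most $r_C$. Every majoritarian rule has rate exactly $r_C$.*

PROOF. If $a\succ_\tau b$, then $\Pr(a\succ_\pi b)\ge p$ by Lemma 1(a). Hence
$$\mathbb E\,e^{-\beta Z_{ab}/2}\le1-s^2+s^2\big(pe^{-\beta/2}+(1-p)e^{\beta/2}\big)=e^{-r_C}. \tag{2}$$
By Markov's inequality, the margin of $a$ over $b$ is below $M$ with probability at most $e^{\beta M/2}e^{-nr_C}$. A union bound shows that majoritarian rules have rate at least $r_C$.

For the converse, fix $\tau$, let $a\succ_\tau b$ be its top two candidates, and write $Z=Z_{ab}$. For $\lambda\in(\beta/2,\beta]$, define a distribution $Q$ by reweighting the joint distribution of complete vote and kept set by $e^{-\lambda Z}/\Lambda$, where $\Lambda=\mathbb E\,e^{-\lambda Z}$.

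Condition on the kept set. If it omits $a$ or $b$, the distribution of the complete vote is unchanged. Otherwise, by Lemma 2, the skeleton keeps its distribution and $a$ independently takes the upper slot with odds $e^{\beta-2\lambda}$. The corresponding probability lies in $[1-p,1/2)$. In both cases the complete vote is a mixture of the Mallows distributions centred at $\tau$ and $\tau'$. These centres agree on every pair except $\{a,b\}$, and $\mathbb E_QZ<0$. Therefore $\mathbb E_QZ_{cd}>0$ whenever $c\succ_{\tau'}d$.

Fix $\delta>0$. Let $E$ be the event that the profile $M$-supports $\tau'$ and that $\sum_kZ(\sigma_k)\ge n(\mathbb E_QZ-\delta)$. By the law of large numbers, $Q^n(E)\to1$. Undoing the reweighting gives
$$\Pr(E)\ge(1-o(1))\,\Lambda^n\,e^{\lambda n(\mathbb E_QZ-\delta)}.$$
On $E$, a weakly Condorcet rule ranks $b$ first and so makes at least one inversion. As $\lambda\downarrow\beta/2$, we have $\Lambda\to e^{-r_C}$ and $\mathbb E_QZ\to0$. Letting $\delta\downarrow0$ completes the proof. □

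### 3.2 Completing the Votes

Suppose a vote of length $k$ contains $a$ but not $b$. If $b$ is inserted at a uniformly random position, the expected value of $Z_{ab}$ becomes
$$y_a=\frac{k+1-2\sigma(a)}{k+1}=\frac1{k+1}\sum_{c\ne a}Z_{ac}.$$
Set $Y_{ab}=y_a$ if $a$ is kept and $b$ is not, and $Y_{ab}=-y_b$ in the opposite case. Otherwise set $Y_{ab}=0$.

DEFINITION 2. *The rule $C_t$ is Copeland's rule with margins computed from $Z_{ab}+tY_{ab}$ in place of $Z_{ab}$.*

Thus $C_0$ is Copeland, and $C_1$ applies Copeland to the average completion of each vote. Averaging over completions is a known device [1, 9]. Let
$$\eta=\mathbb E\frac{J}{J+2},\qquad J\sim\mathrm{Binomial}(m-2,s).$$

PROPOSITION 1. *Let $m\ge3$.*

1. *For all $p$ and $q$ there is a $t>0$ with $r(C_t)>r_C$.*
2. *For fixed $m$ and $q$, $\ \liminf_{p\to1/2}r(C_1)/r_C\ge1+2q\eta/(3s)$.*

PROOF. The rule returns $\tau$ if all modified margins are positive in the direction of $\tau$. By Markov's inequality and a union bound, for every $\lambda>0$,
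$$r(C_t)\ge\min_{a\succ_\tau b}\Big(-\ln\mathbb E\,e^{-\lambda(Z_{ab}+tY_{ab})}\Big). \tag{3}$$

Fix $a\succ_\tau b$, omit the subscripts, and let $J$ count the kept candidates other than $a$ and $b$. By symmetry, each of the $m-2$ other candidates $c$ satisfies $\mathbb E[\mathbf 1_{c\text{ kept}}/(J+2)]=\eta/(m-2)$. Deletion is independent of the complete vote, so
$$\mathbb EY=\frac{sq\eta}{m-2}\sum_{c\ne a,b}\big(B(a,c)-B(b,c)\big). \tag{4}$$
This is positive by Lemma 1(a).

For the first statement, take $\lambda=\beta/2$. At $t=0$ the expectation in (3) is at most $e^{-r_C}$, by (2). Since $ZY=0$, its derivative in $t$ at $0$ is $-\lambda\mathbb EY<0$. There are finitely many pairs, so a sufficiently small $t>0$ works for all of them.

For the second statement, let $W=Z+Y$ and $v=s^2+2sq\eta/3$. By Lemma 1(b), each summand in (4) is at least $(2/3-o(1))\gamma$. Also $\mathbb EZ\ge s^2\gamma$. Hence $\mathbb EW\ge(1-o(1))\gamma v$.

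As $p\to1/2$, the complete vote becomes uniform. In a uniform vote of length $J+1$ containing $a$, the second moment of $y_a$ is $J/(3(J+2))$. Hence $\mathbb EW^2\to v$. Taking $\lambda=\gamma$ and using $|W|\le1$ gives
$$\mathbb E\,e^{-\gamma W}=1-\gamma\,\mathbb EW+\tfrac12\gamma^2\,\mathbb EW^2+O(\gamma^3)\le1-(1-o(1))\gamma^2v/2.$$
Since $r_C=(1+o(1))\gamma^2s^2/2$, the lower limit of the ratio is at least $v/s^2$. □

### 3.3 The Limit of Improvement

The next lemma bounds the evidence in a vote that contains just one of two neighbours.

LEMMA 3. *Let $\tau'$ be $\tau$ with its top two candidates swapped. The affinity of the two distributions of an observed vote satisfies*
$$\mathcal A\ge1-s^2h-\tfrac23sq\rho h .$$

PROOF. Call the two candidates $a$ and $b$. A skeleton consists of an order of the other candidates and the numbers $g\le g'$ of those candidates above the two slots. These numbers lie in $\{0,\dots,m-2\}$ and contribute $g+g'$ inversions. Let $w_g$ be proportional to $\varphi^g$, with $\sum_gw_g=1$, and put
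$$S=\sum_gw_g^2=\gamma\,\frac{1+\varphi^{m-1}}{1-\varphi^{m-1}}\ge\gamma .$$
The pair $(g,g')$ has probability $2w_gw_{g'}/(1+S)$, independently of the order of the other candidates. Write $w_{>g}$ and $w_{<g}$ for the two tail sums. The locations of the upper and lower slots then have distributions
$$U_g=\frac{2w_g(w_g+w_{>g})}{1+S},\qquad L_g=\frac{2w_g(w_g+w_{<g})}{1+S}.$$
Define
$$\mu_g=\frac{U_g+L_g}2=\frac{w_g(1+w_g)}{1+S},\qquad z_g=\frac{U_g-L_g}{U_g+L_g}=\frac{w_{>g}-w_{<g}}{1+w_g}.$$

Partition $[0,1]$ into consecutive intervals of lengths $w_g$. The integral of $(1-2x)^2$ over interval $g$ is $w_g(w_{>g}-w_{<g})^2+w_g^3/3$, and these integrals sum to $1/3$. By Cauchy–Schwarz, $\sum_gw_g^3\ge S^2$. Consequently,
$$\sum_g\mu_gz_g^2\le\frac{\sum_gw_g(w_{>g}-w_{<g})^2}{1+S}\le\frac{1-S^2}{3(1+S)}\le\frac{1-\gamma}3\le\frac\rho3. \tag{5}$$

Now reveal the kept set, and restore to the vote all deleted candidates other than $a$ and $b$. This cannot increase the affinity. By Lemma 2, the conditional affinity is $1$ if neither $a$ nor $b$ is kept, and $\rho$ if both are.

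If exactly one is kept, its location has distribution $\mu_g(1+\gamma z_g)$ under one hypothesis and $\mu_g(1-\gamma z_g)$ under the other. Concavity gives $\sqrt{1-\gamma^2y}\ge1-hy$ for $y\in[0,1]$. By (5), the conditional affinity in this case is
$$\sum_g\mu_g\sqrt{1-\gamma^2z_g^2}\ge1-\rho h/3 .$$
The three cases have probabilities $q^2$, $s^2$ and $2sq$. Averaging over them proves the lemma. □

THEOREM 2. *For all $m\ge3$, $p\in(1/2,1)$ and $q\in(0,1)$,*
$$1<\frac{r^*}{r_C}\le\frac{3-q}{3-3q}.$$
*For every $q$, the upper bound is the supremum over $m$ and $p$. The rule $C_1$ approaches it as first $p\to1/2$ and then $m\to\infty$.*

PROOF. Put $\alpha=2q/(3s)$, so that $1+\alpha=(3-q)/(3-3q)$. Proposition 1 gives the strict inequality. It also shows that $C_1$ reaches $1+\alpha$ in the stated limit, because $\eta\to1$ as $m\to\infty$.

It remains to prove the upper bound. Every rule yields a test between the two rankings of Lemma 3, each of which has prior probability $1/m!$. Chernoff's theorem therefore gives $r^*\le-\ln\mathcal A$. With $x=s^2h$, Lemma 3 states that $\mathcal A\ge1-x-\rho\alpha x$.

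We have $(1-x)^\alpha\le e^{-\alpha x}\le1/(1+\alpha x)$, and also $x+\alpha x=(s^2+2sq/3)h\le h$. It follows that
$$(1-x)-(1-x)^{1+\alpha}\ge\alpha x\,\frac{1-x}{1+\alpha x}\ge\alpha x(1-x-\alpha x)\ge\rho\alpha x .$$
Thus $\mathcal A\ge(1-x)^{1+\alpha}$, and so $r^*\le(1+\alpha)r_C$. □

Several experiments in [5] use $q=0.7$, for which the supremum is $23/9\approx2.56$. With their six candidates, Proposition 1 already gives a factor above $1.49$ when $p$ is sufficiently close to $1/2$.

## 4. THE NUMBER OF VOTERS

Rates ignore factors that depend on $m$. We now give bounds that hold for every $n$ and $m$. Throughout this section $p\le0.9$, so that $\gamma\le0.8$ and $\beta\le3\gamma$. The quantity that governs the loss is
$$G=\min\Big\{m,\ \frac1{1-q},\ \frac1{2p-1}\Big\}.$$

### 4.1 Arbitrary Rules

THEOREM 3. *For $p\le0.9$, every rule $F$ satisfies*
$$\mathrm{err}_n(F)\ge\frac{m-1}4\exp(-4n\gamma^2s^2G).$$

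PROOF. Fix $i<m$, and pair the possible true rankings by swapping positions $i$ and $i+1$. Condition on one such pair $\{\tau,\tau'\}$, and let $a\succ_\tau b$ be the swapped candidates. Call a vote *exposed* if both are kept, or if one is kept together with a candidate lying between the two slots. Let $\iota$ be the probability of this event. Clearly $\iota\le2s$.

Let $N$ be the number of candidates between the slots. By Lemma 2, candidate $c$ lies there with probability $(B(a,c)-B(b,c))/(2\gamma)$. The numerators telescope to at most $1-\gamma$ on each side of the pair. Hence $\mathbb EN\le\min\{m-2,\,1/\gamma-1\}$. A union bound gives $\iota\le s^2(1+2\mathbb EN)$. Combining the two bounds on $\iota$ yields $\iota\le2s^2G$.

Reveal the skeleton and the kept set and, for an exposed vote, the occupant of the upper slot. This information determines the observed vote. By Lemma 2, its affinity is $1-\iota h$. Since $h\le0.4$ and $h\le\gamma^2/1.6$,
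$$-\ln(1-\iota h)\le\tfrac32\iota h\le2\gamma^2s^2G.$$
The rule therefore inverts the candidates at true positions $i$ and $i+1$ with probability at least $\frac14\exp(-4n\gamma^2s^2G)$. Summing over $i$ proves the theorem. □

### 4.2 Local Search

Theorem 3 of [5] asserts that swapping adjacent candidates to agree with their majority always reduces the posterior expected distance. This already fails for complete votes, where the two models coincide.

EXAMPLE 2. *Take the profile of [5, Example 2], with two votes $abc$, two votes $cab$ and one vote $bca$. Let $x=p/(1-p)>1$. The rankings $abc$, $cab$, $acb$, $bca$, $bac$, $cba$ have posterior weights $x^3,x^3,x^2,x,1,1$. (The table in [5] interchanges $acb$ and $bac$.) The event $c\succ b$ has weight $x^3+x^2+1$, while $b\succ c$ has weight $x^3+x+1$. Changing $acb$ into $abc$ follows a three-to-two majority but increases the expected distance.*

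Under deletion the loss is systematic: the factor $G$ disappears from the exponent.

THEOREM 4. *For $p\le0.9$, every locally Kemenised rule $F$ satisfies*
$$\frac{m-1}{200}\exp(-3n\gamma^2s^2)\le\mathrm{err}_n(F)\le m^4\exp(-n\gamma^2s^2/2).$$

PROOF. If every margin is positive in the direction of $\tau$, the output is $\tau$. The upper bound follows from (2), a union bound over pairs, $K\le m^2$ and $r_C\ge\gamma^2s^2/2$.

For the lower bound, first suppose $ns^2<1$. Then $n\gamma^2s^2G\le\gamma\le0.8$, and Theorem 3 gives an error of at least $(m-1)e^{-3.2}/4>(m-1)/200$.

Now suppose $ns^2\ge1$, and let $a$ be immediately above $b$ in $\tau$. Let $P$ be the distribution of $Z_{ab}$, so that $P(1)=s^2p$ and $P(-1)=s^2(1-p)$. Let $Q$ be its symmetric version, with $Q(\pm1)=s^2/2$ and $Q(0)=1-s^2$. Let $E$ be the event that the margin of $a$ over $b$ is negative.

A nonempty sum of independent fair signs is negative with probability at least $1/4$. Hence $Q^n(E)\ge(1-e^{-1})/4$. By Cauchy–Schwarz,
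$$\frac1{41}\le Q^n(E)^2\le P^n(E)\Big(\sum_z\frac{Q(z)^2}{P(z)}\Big)^n=P^n(E)\Big(1+\frac{\gamma^2s^2}{1-\gamma^2}\Big)^n .$$
As $1-\gamma^2>1/3$, we obtain $P^n(E)\ge\frac1{41}\exp(-3n\gamma^2s^2)$.

On $E$, the output cannot place $a$ immediately above $b$. Either it inverts them, or it places a third candidate between them, and that candidate is inverted with one of the two. In both cases some inversion involves $a$ or $b$. Each inversion meets at most four of the $m-1$ pairs of true neighbours. The error is therefore at least $\frac{m-1}{164}\exp(-3n\gamma^2s^2)$. □

### 4.3 Comparing through Anchors

The idea for matching Theorem 3 is to compare $a$ and $b$ through opponents against which $a$ neither clearly wins nor clearly loses. By Lemma 1(c), every such opponent helps to distinguish $a$ from $b$. A vote is then useful as soon as it contains one of the two candidates and one such opponent.

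The rule **Anchored** uses two disjoint groups of $n_1=\lfloor n/2\rfloor$ votes.

1. In the first group, let $\hat B(a,c)$ be the average of $Z_{ac}$ over the votes containing both candidates, or $0$ if there are none.
2. For each unordered pair, name its members $a$ and $b$ in a fixed way. Its set of *anchors* is $R=\{c\ne a,b:\ |\hat B(a,c)|\le1/2\}$.
3. For each vote $\sigma$ of the second group, compute a score $V$. If $R$ is empty, set $V=Z_{ab}$. Otherwise let $R_\sigma$ be the set of anchors in $\sigma$, and set
$$V=\frac1{|R_\sigma|}\sum_{c\in R_\sigma}(Z_{ac}-Z_{bc}),$$
with $V=0$ if $R_\sigma$ is empty.
4. Candidate $a$ wins the pair if these scores have a positive sum, and otherwise $b$ wins. Sort the candidates by their numbers of wins.

The rule uses $O(nm^3)$ arithmetic operations and needs neither $p$ nor $q$.

THEOREM 5. *There is an absolute constant $c_1>0$ such that, for $p\le0.9$ and $n\ge2$,*
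$$\mathrm{err}_n(\mathrm{Anchored})\le m^4\exp(-c_1n\gamma^2s^2G).$$

PROOF. Suppose $N$ votes of the first group contain a given pair. By Hoeffding's inequality, its estimate is off by more than $1/4$ with probability at most $2e^{-N/32}$. Averaging over $N\sim\mathrm{Binomial}(n_1,s^2)$ bounds this probability by
$$2\exp(-n_1s^2/33)\le2\exp(-n_1\gamma^2s^2G/33).$$

Condition on a first group in which every estimate is within $1/4$, and fix a pair $a,b$. Every anchor $c$ has $|B(a,c)|\le3/4$. By Lemma 1(b), every $c\ne a,b$ within true distance $1/(2\beta)$ of $a$ is an anchor. Therefore
$$|R|+2\ge\min\{m,\,1/(2\beta)\}\ge G/6 .$$

If $R$ is empty, then $G\le12$. By (2), the pair is decided wrongly with probability at most $\exp(-n_1\gamma^2s^2G/24)$.

Otherwise $|R|\ge(|R|+2)/3\ge G/18$. Since $sG\le1$, the probability that a vote contains an anchor is
$$\theta=1-q^{|R|}\ge1-e^{-sG/18}\ge sG/36 .$$
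By the symmetry and independence of the deletions,
$$\mathbb EV=\frac{s\theta}{|R|}\sum_{c\in R}\big(B(a,c)-B(b,c)\big).$$
Let $V'=V$ if $a\succ_\tau b$, and $V'=-V$ otherwise. Lemma 1(a) and (c) give $\mathbb EV'\ge c_0\gamma s\theta$. Moreover,
$$|V|\le(\mathbf 1_{a\text{ kept}}+\mathbf 1_{b\text{ kept}})\,\mathbf 1_{R_\sigma\ne\emptyset},$$
so $|V|\le2$ and $\mathbb EV^2\le4s\theta$. Take $\lambda=c_0\gamma/8$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
$$\mathbb E\,e^{-\lambda V'}\le1-c_0^2\gamma^2s\theta/16\le\exp(-c_0^2\gamma^2s^2G/576).$$
The pair is thus decided wrongly with probability at most $\exp(-n_1c_0^2\gamma^2s^2G/576)$.

If all pairs are decided correctly, the output is $\tau$. Since $n_1\ge n/3$, the total failure probability is at most $3\binom m2\exp(-c_1n\gamma^2s^2G)$, where $c_1=c_0^2/1728$. Multiplying by the largest possible distance, $\binom m2$, completes the proof. □

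Solving the bounds of Theorems 3–5 for $n$ gives the following.

COROLLARY 1. *Let $m\ge2$, $1/2<p\le0.9$, $0<q<1$ and $0<\varepsilon\le10^{-3}$. With absolute implied constants, the number of voters needed for error at most $\varepsilon$ is*
$$\Theta\Big(\frac{\ln(m/\varepsilon)}{\gamma^2s^2G}\Big)\quad\text{for the best rule and for Anchored,}$$
$$\Theta\Big(\frac{\ln(m/\varepsilon)}{\gamma^2s^2}\Big)\quad\text{for every locally Kemenised rule.}$$

Between these two numbers of voters, local search can spoil an answer that is almost certainly correct.

EXAMPLE 3. *Let $m\to\infty$, $1-q=2p-1=1/\ln^2m$ and $n=\lceil(5/c_1)\ln^7m\rceil$. Then $G=\ln^2m$ and $n\gamma^2s^2\to0$. By Theorem 5, Anchored has error at most $1/m$. By Theorem 4, Anchored followed by local Kemenisation has error at least $(1-o(1))\,m/200$, whatever the order of the swaps.*

## 5. RELATED WORK

The closest work is that of de Weerdt, Gerding and Stein [5], from which we take the objective, the deletion process and the rules under comparison. Their result that Kemeny maximises the likelihood concerns the model in which the subset is chosen before the noise is applied. Their experimental comparisons are compatible with our results, since Theorem 1 concerns only rates and Example 3 uses other parameters and another starting rule. Local Kemenisation is due to Dwork et al. [6].

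For complete Mallows votes, Caragiannis, Procaccia and Shah [3] show that Kemeny needs the fewest votes to recover the truth. They also show that, for fixed noise, all pairwise-majority consistent rules need only logarithmically many. Definition 1 relaxes their notion. Our results show that Kemeny's optimality is lost under deletion, and they measure the loss. Young [15] observed that at high noise the most likely *winner* is the Borda winner. That effect occurs with complete votes, whereas the gap in Theorem 2 closes as $q\to0$.

Both models of incompleteness have been studied before. Fotakis, Kalavasis and Stavropoulos [8] give upper and lower bounds on the number of votes when Mallows noise is applied to selected subsets. Their lower bound, like Theorem 3, uses the standard device of swapping true neighbours. Lu and Boutilier [11] develop sampling and learning algorithms for partial observations of complete Mallows rankings. Fahandar, Hüllermeier and Couso [7] study the consistency of aggregation rules when rankings are coarsened after being drawn. We are not aware of earlier tight bounds for the deletion model that track noise and incompleteness together. Liu and Moitra [10] show a different limitation of local information, which arises when votes are adversarially corrupted.

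Both of our rules build on known ideas. Averaging over the completions of an incomplete ranking appears in the work of Alvo and Cabilio [1] and of Kidwell, Lebanon and Cleveland [9]. Comparing candidates through common opponents is familiar in ranking from independent pairwise comparisons [13, 14]. The contribution here is to show that these ideas attain the limits of the deletion model, in the senses of Theorem 2 and Corollary 1.

## 6. CONCLUSIONS

When candidates are deleted at random from Mallows votes over at least three candidates, following pairwise majorities wastes information. For many voters, the best rule improves on the rate of Kemeny, Copeland, local Kemenisation and Optimal by a factor of up to $(3-q)/(3-3q)$, and by no more. For $p\le0.9$ and small target errors, requiring a locally Kemenised output costs a factor $\Theta(\min\{m,1/(1-q),1/(2p-1)\})$ in voters, which a simple rule avoids.

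Several questions remain. We have not found a polynomial-time rule that attains $r^*$ exactly for all parameters. Our lower bound for Copeland concerns only its rate, and a counterpart of Theorem 4 for that rule would be useful. It would also be interesting to test on real data how much a vote reveals about the candidates it omits.
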